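# Stationary state at the tail of a diverging queue with excluded-volume effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exclusive queueing process has no stationary state above its critical line. We ask whether the customers who join such a diverging queue nevertheless find a definite state in front of them. For the continuous-time model, with any rate of backward hopping, we show that they do and determine the state exactly. In the frame of the last customer the extremal stationary states have a matrix product form, and we list all of them. For any finite initial configuration, the frequencies with which arriving customers see local patterns converge almost surely to one member of the list. We also obtain the growth velocity for all values of the parameters. The divergent region splits into three phases, in which the velocity is fixed by the server, the bulk or the tail. The bulk phase occurs only if the backward rate is less than one third of the forward rate.

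## I. INTRODUCTION

In the M/M/1 queue a customer takes up no room. In the exclusive queueing process (EQP), introduced by Arita [1] and in discrete time by Yanagisawa et al. [2], the customers form an exclusion process, and each newcomer is placed directly behind the last of them. Arita constructed a stationary state from the matrix product form of the open exclusion process [3]. He also found the critical line beyond which this state cannot be normalized, both with and without backward hopping.

Less is known beyond that line. For the model without backward hopping, Arita and Schadschneider predicted the growth velocity from a conjectured density profile, supported by simulations [4]. They solved the discrete-time model with deterministic hopping exactly [5]. Other exclusion processes of growing length have been studied in the frame of the moving end. Sugden and Evans used mean-field theory [6], and de Gier and Finn found a product solution for a priority queue, assuming convergence to it [7]. For a boundary that does not move, there are Liggett's ergodic theorems on the half-line [8] and a recent classification for half-space last passage percolation [9].

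In this paper we ask what a newcomer sees when the continuous-time EQP diverges. The tail is a boundary whose motion is driven by the configuration, and we show that this moving boundary is exactly solvable. We find all stationary states in its frame and prove which one the queue selects, in the sense of almost sure convergence of frequencies. The growth velocity follows for every backward rate. When that rate is zero, it is the velocity predicted in [4].

The bulk relation of our algebra is the one Derrida, Lebowitz and Speer used for a shock seen from a second-class particle [10]. Without backward hopping, our states are one half of the shock measures of [11]. With backward hopping the boundary relation is different. The coupling arguments adapt methods of [12–15].

Section II recalls the EQP and two facts about the zero-range process. Section III defines the process seen from the tail and states the results. Section IV constructs and classifies its stationary states, and Section V finds the selected one. Section VI describes the phases, and Section VII concludes.

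## II. REVIEW OF THE EQP AND THE ZERO-RANGE PROCESS

### A. Exclusive queueing process

Sites $j=1,2,\dots$ are numbered from right to left, with occupations $\tau_j\in\{0,1\}$. There are $N<\infty$ customers, and the last one is at site $L$. For the empty queue, $L=0$. A customer arrives at site $L+1$ with rate $\alpha>0$, and a customer at site 1 is served with rate $\beta>0$. Each customer hops to an empty neighboring site, forward (rightward) with rate 1 and backward with rate $q\ge0$. We put
$$c=1-q .$$
This Markov chain is irreducible and does not explode. We write its master equation as $dP/dt=HP$.

For $q<1$, the critical arrival rate found in [1] is one of
$$\beta\Big(1-\frac\beta c\Big),\qquad \frac c4,\qquad \frac{\sqrt{q(4-3q)}-q(3-2q)}{2c}. \tag{1}$$
The first applies for small $\beta$. For large $\beta$, the second applies if $q<1/3$ and the third if $q\ge1/3$. For $q\ge1$ the solution of [1] is never normalizable. Our proofs do not use these results.

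### B. Zero-range process

Let $\nu_r$ be the Bernoulli product measure of density $r\in(0,1]$. The gaps between its particles are independent and geometric, with mean $1/r-1$, and are nonzero with probability $1-r$. We also write $\nu_r$ for this law of the gaps.

Consider gaps $(g_k)_{k\in\mathbb Z}$, where each nonzero $g_k$ sends a unit to $k-1$ with rate 1 and to $k+1$ with rate $q$. For this zero-range process the following facts are known [12, 13].

* **(Z1)** A translation-invariant stationary law with finite mean is a mixture of the $\nu_r$.
* **(Z2)** Run two copies $g,g'$ with the same clocks. Under a translation-invariant stationary law of the pair with finite means, almost surely $g\le g'$ or $g\ge g'$ componentwise.

All the infinite systems below are Feller processes on compact spaces, once $g_k=\infty$ is allowed, and continuous local functions form a core [16]. The moves at the tail are a bounded perturbation and do not affect this. In particular, every stationary state is a mixture of extremal ones, and these are ergodic in time.

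## III. MODEL

Let $\xi_i=\tau_{L-i}$ be the configuration in front of the last customer, with $\xi_i=0$ for $i\ge L$. If the server is infinitely far away, $\xi\in\{0,1\}^{\mathbb N}$ evolves by
$$\xi\xrightarrow{\ \alpha\ }1\xi,\qquad \xi\xrightarrow{\ q\ }0\xi,\qquad 0\xi\xrightarrow{\ 1\ }\xi, \tag{2}$$
together with $10\to01$ at rate 1 and $01\to10$ at rate $q$ on each bond. We call this the *tail process*. In a stationary state $\pi$, the tail recedes from the server with mean velocity
$$v[\pi]=\alpha+q-\pi(\xi_1=0). \tag{3}$$

We need the convex function
$$v(r)=\frac\alpha r-c(1-r) \tag{4}$$
and the positive root of $\varphi(r)=qr^2-\alpha(1-r)$:
$$\rho_\alpha=\frac{2}{1+\sqrt{1+4q/\alpha}},\qquad v(\rho_\alpha)=\alpha+\rho_\alpha-c. \tag{5}$$
For $q<1$ we also set
$$\rho_\beta=1-\frac\beta c,\qquad \rho_*=\sqrt{\frac\alpha c},\qquad \rho_c=\max\Big(\rho_*,\frac{\alpha}{c\rho_\alpha}\Big). \tag{6}$$
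Then $v$ has its minimum at $\rho_*$, and $v(r)=v(\alpha/(cr))$.

The results depend on the condition
$$q<1\quad\text{and}\quad\alpha<c^2. \tag{7}$$
Note that $\varphi$ increases for $r>0$, and that $\varphi(\alpha/c)=\alpha(\alpha/c^2-1)$ and $\varphi(c)=q(c^2-\alpha)$. Hence $\rho_c<1$ if (7) holds. If (7) fails, then $v$ decreases on $(0,\rho_\alpha]$ and $v(\rho_\alpha)\ge\alpha=v(1)$.

We prove the following two statements. The states $\mu_\rho$ are the matrix product states given by (10) and (12)–(14) below.

**Theorem A.** *If (7) holds, the extremal stationary states of the tail process are exactly the $\mu_\rho$ with $\rho_c\le\rho\le1$, and $v[\mu_\rho]=v(\rho)$. If (7) fails, $\nu_{\rho_\alpha}$ is the only stationary state.*

**Theorem B.** *Let $\alpha,\beta>0$ and $q\ge0$, and put*
$$(\mu_\infty,v_\infty)=\begin{cases}(\mu_\rho,\ v(\rho))\ \text{ with }\rho=\max(\rho_\beta,\rho_c)&\text{if (7) holds},\\ (\nu_{\rho_\alpha},\ v(\rho_\alpha))&\text{otherwise.}\end{cases} \tag{8}$$
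*For the EQP with any finite initial configuration, $L_t/t\to\max(v_\infty,0)$ almost surely. Suppose that $v_\infty>0$, and let $\omega$ be a finite word of zeros and ones. Then almost surely the fraction of time during which $\xi$ begins with $\omega$ converges to $\mu_\infty(\omega)$, and so does the fraction of customers who find this on arrival.*

We shall see in Section VI that $v_\infty>0$ is the region above the critical line.

## IV. STATIONARY STATES

### A. Matrix product form

Suppose that, for some number $x$,
$$\begin{gathered}DE-qED=xD+\alpha E,\\ \langle W|E=(q+x)\langle W|,\qquad (D+E)|V\rangle=|V\rangle,\qquad\langle W|V\rangle=1.\end{gathered} \tag{9}$$
With $X_1=D$ and $X_0=E$, the weights
$$\mu(\xi_1\cdots\xi_n)=\langle W|X_{\xi_1}\cdots X_{\xi_n}|V\rangle \tag{10}$$
are consistent in $n$ and sum to one. If they are nonnegative, they define a stationary state with $v[\mu]=\alpha-x$.

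To see this, abbreviate $\mu=\mu(\xi_1\cdots\xi_n)$ and $\check\mu=\mu(\xi_2\cdots\xi_n)$. The moves (2) contribute
$$[\alpha\xi_1+q(1-\xi_1)]\check\mu+(q+x)\mu-(\alpha+q+1-\xi_1)\mu$$
to $d\mu/dt$. The contribution of a bond with occupations $(s,s')$ is obtained by replacing $X_sX_{s'}$ with
$$(s'-s)(DE-qED)=\hat X_sX_{s'}-X_s\hat X_{s'},$$
where $\hat X_0=x$ and $\hat X_1=-\alpha$. We add the bonds $(1,2),\dots,(n,n+1)$ and sum over $\xi_{n+1}$. The sum telescopes to $\hat X_{\xi_1}\check\mu+(\alpha-x)\mu$. Altogether,
$$\frac{d\mu}{dt}=(1-\xi_1)\big[(q+x)\check\mu-\mu\big]=0. \tag{11}$$

The scalars $D=\rho_\alpha$, $E=1-\rho_\alpha$ and $x=c-\rho_\alpha$ satisfy (9). Thus $\nu_{\rho_\alpha}$ is stationary for all parameters, with velocity $v(\rho_\alpha)$.

### B. A nonnegative representation

Assume (7), and let $\rho_c\le\rho\le1$. Define
$$\begin{gathered}\rho'=\frac{\alpha}{c\rho},\qquad x=c(1-\rho)(1-\rho'),\\ a=\rho(1-\rho'),\qquad b=\rho'(1-\rho),\qquad w=q(\rho+\rho'-\rho\rho').\end{gathered} \tag{12}$$
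Then $\alpha-x=v(\rho)$. Since $\rho'\le\min(\rho,\rho_\alpha)$, we have $a\ge b$ and $a-w=-\varphi(\rho')/\rho'\ge0$.

On a basis indexed by $n\ge0$, take $\langle W|=\langle0|$ and
$$\begin{aligned}\langle n|D&=\rho\rho'\langle n|+\langle n+1|,\\ \langle n|E&=\big[(1-\rho)(1-\rho')+wq^n\big]\langle n|+ab(1-q^n)\langle n-1|,\end{aligned} \tag{13}$$
with $q^0=1$. The matrices $\tilde D=D-\rho\rho'$ and $\tilde E=E-(1-\rho)(1-\rho')$ satisfy $\tilde D\tilde E-q\tilde E\tilde D=cab$, which is the first relation in (9). The other relations hold if $V_n=\langle n|V\rangle$ is given by $V_0=1$ and
$$V_{n+1}=(a+b-wq^n)V_n-ab(1-q^n)V_{n-1}. \tag{14}$$

By induction, the ratios $r_n=V_{n+1}/V_n$ satisfy
$$r_n\ge b+(a-w)q^n .$$
They are positive if $b>0$. If $b=0$, then $\rho=1$, $w<a$ and $r_n=a-wq^n>0$. So (10) defines a stationary state $\mu_\rho$.

Equivalently, $\mu_\rho$ is the law of the letters emitted by a birth-and-death chain $h_j$ with $h_0=0$ and these steps:

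| letter | step | probability |
|---|---|---|
| 1 | $n\to n+1$ | $r_n$ |
| 1 | $n\to n$ | $\rho\rho'$ |
| 0 | $n\to n$ | $(1-\rho)(1-\rho')+wq^n$ |
| 0 | $n\to n-1$ | $a+b-wq^n-r_n$ |

The probability of emitting 1 is $u_n=\rho\rho'+r_n\ge\rho'$. Hence all gaps are stochastically dominated by one geometric variable.

If $w=a$, then $r_n=b$ and $u_n=\rho'=\rho_\alpha$, so $\mu_\rho=\nu_{\rho_\alpha}$. This happens exactly when $\rho=\rho_c$ and $\rho_\alpha\le\rho_*$.

Suppose now that $w<a$. Writing $(z;q)_n=\prod_{0\le i<n}(1-zq^i)$, we obtain from (14)
$$\sum_{n\ge0}\frac{V_nz^n}{(q;q)_n}=\frac{(wz;q)_\infty}{(az;q)_\infty(bz;q)_\infty}.$$
The nearest pole, at $z=1/a$, is simple if $a>b$ and double if $a=b$. Therefore, for some $0<\theta<1$,
$$r_n=\begin{cases}a+O(\theta^n)&(a>b),\\ a\,\big(1+1/n+O(n^{-2})\big)&(a=b).\end{cases} \tag{15}$$
The ratio of the down and up probabilities tends to $b/a$ in the first case, and is $1-2/n+O(n^{-2})$ in the second. In both cases $h_j\to\infty$, so $u_{h_j}\to\rho$. By the law of large numbers for martingales, all words occur in $\xi$ with the same frequencies as under $\nu_\rho$.

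We say that $\mu_\rho$ has *far density* $\rho$ if $w<a$, and $\rho_\alpha$ if $w=a$. In either case its velocity is $v(r)$ evaluated at the far density.

### C. Gaps and coupling

Let $g_k$ be the number of empty sites between the $k$th and $(k+1)$th customers, counted from the tail. The moves of the tail process become:

* $F_k$ ($k\ge1$, rate 1): if $g_k>0$, one unit moves to $k-1$. It disappears if $k=1$.
* $B_k$ ($k\ge1$, rate $q$): if $g_k>0$, one unit moves to $k+1$.
* $B_0$ (rate $q$): one unit is added to $g_1$.
* Arrival (rate $\alpha$): $(g_1,g_2,\dots)\to(0,g_1,g_2,\dots)$.

The gap $g_k$ was created empty $k$ arrivals ago and grows at rate at most $1+q$. Its mean is therefore finite in any stationary state $\pi$. Stationarity of $\langle g_1+\dots+g_K\rangle$ gives
$$v[\pi]=\alpha+\alpha\langle g_K\rangle+q\,\pi(g_K>0)-\pi(g_{K+1}>0). \tag{16}$$
In particular, $\langle g_K\rangle$ is bounded in $K$.

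Average the first $M$ spatial shifts of $\pi$, and take a limit point $\bar\pi$ as $M\to\infty$. The arrival terms of the generator telescope in this average, so $\bar\pi$ is stationary for the process of Section II B. By (Z1), $\bar\pi=\int\nu_r\,\gamma(dr)$ for some probability measure $\gamma$. Averaging (16) and using Fatou's lemma, we find
$$v[\pi]\ge\int v(r)\,\gamma(dr), \tag{17}$$
with equality if the $g_k$ are uniformly integrable.

Now run two copies $g,g'$ with the same clocks. The order $g\le g'$ is preserved. Every stationary law $\Gamma$ of the pair has two properties:

* **(i)** If $\Gamma(g_1'=0<g_1)=0$, then $g\le g'$ almost surely.
* **(ii)** Almost surely, $g\le g'$ or $g\ge g'$.

In both proofs we use that a finite sequence of moves takes a cylinder set of positive $\Gamma$-probability to another such set.

For (i), suppose that $g_k>g'_k$ with positive probability. By forward moves we empty the first $k-1$ gaps in both copies, carry the content of gap $k$ to gap 1, and apply $F_1$ until $g_1'=0<g_1$. This contradicts the hypothesis.

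For (ii), put $d_k=g_k-g'_k$. Let $s_K$ be the number of sign changes in $(d_1,\dots,d_K)$, with zeros ignored. A move that takes a unit from gap $k$ in only one copy lowers $|d_k|$ and adds the sign of $d_k$ to the target entry, if there is one. Inside the window this cannot raise $s_K$. Neither can an arrival, $B_0$, $F_1$ or $B_K$. Only $F_{K+1}$ can raise $s_K$, by one, and only if $s_{K+1}>s_K$.

Suppose that (ii) fails. Then, for some $m$, we have $s_{m-1}=0$ and $s_m=1$ with positive probability. Emptying the first $m-1$ gaps by forward moves leaves $d_m\ne0$ unchanged and brings $s_m$ to 0. So on some cylinder set, of probability $\varepsilon>0$, a single forward move lowers $s_K$ for all $K\ge m$. Stationarity of $\langle s_K\rangle$ then requires
$$\Gamma(s_{K+1}>s_K)\ge\varepsilon\qquad(K\ge m).$$
On the other hand, (Z2) applies to the limit points of the spatial averages of $\Gamma$. Hence sign changes between entries at distance at most $R$ have density zero. The other sign changes have density at most $1/R$. Taking $R>1/\varepsilon$ gives a contradiction.

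### D. Completeness

Two extremal stationary states $\pi,\pi'$ have an ergodic stationary coupling $\Gamma$: take a limit of time averages, and then an ergodic component. The set $\{g\le g'\}$ is absorbing, so its probability is 0 or 1. By (ii), one state has stochastically smaller gaps than the other. If that state is $\pi$, then
$$v[\pi]-v[\pi']=\Gamma(g_1=0<g_1')\ge0,$$
and by (i) equality forces $\pi=\pi'$. Thus *an extremal state is determined by its velocity, and a larger velocity means smaller gaps.*

The states constructed above are extremal. Indeed, if such a state has far density $r$, almost every extremal component $\pi$ of it has $\bar\pi=\nu_r$. By (17), $v[\pi]\ge v(r)$. The average of $v[\pi]$ over the components is $v(r)$, so almost all of them have this velocity and coincide.

Let $(\mu^-,\mu^+)=(\mu_{\rho_c},\mu_1)$ if (7) holds, and $\mu^\pm=\nu_{\rho_\alpha}$ otherwise. Let $r^\pm$ be their far densities. Our states realize every velocity between $v(r^-)$ and $v(r^+)$. It remains to exclude an extremal state $\pi$ with velocity outside this interval.

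* Suppose that $v[\pi]<v(r^-)$. Then $\pi$ has larger gaps than $\mu^-$, so $\gamma$ is carried by $(0,r^-]$. Here $r^-=\min(\rho_\alpha,\rho_*)$ under (7), and $r^-=\rho_\alpha$ otherwise. In both cases $v$ decreases on $(0,r^-]$, which contradicts (17).
* Suppose that $v[\pi]>v(r^+)$. Then $\pi$ has smaller gaps than $\mu^+$, so (17) is an equality and $\gamma$ is carried by $[r^+,1]$. By convexity, $v[\pi]\le\max(v(r^+),v(1))=v(r^+)$, again a contradiction.

This proves Theorem A.

## V. SELECTION OF THE STATE

### A. Time averages and monotonicity

We return to the EQP. For a bounded local function $f$, the Dynkin martingale of $f(\xi(t))$ has bounded jumps at a bounded rate, so it is $o(t)$ almost surely. The same is true of the martingale of $L_t$. Consequently, if $L_t\to\infty$, every limit point $\pi$ of
$$\frac1t\int_0^t\delta_{\xi(s)}\,ds \tag{18}$$
is stationary for the tail process, and $L_t/t\to v[\pi]$ along the same sequence. Averages over arrivals have the same limits as averages over time [17], so it is enough to study (18).

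Let $z_k$ be the site of the $k$th customer from the tail, with $z_k=0$ for $k>N$. We set $g_k=0$ for $k\ge N$. Couple two queues by common arrivals and by common hopping and service clocks attached to each $k$. Then the order
$$z_k\le z'_k\quad\text{for all }k \tag{19}$$
is preserved, also when the primed queue has a smaller service rate. Arrivals clearly preserve it. If $z_k=z_k'$, a forward hop or a service in the primed queue is also possible in the other, and a backward hop in the unprimed queue is also possible in the primed one.

This gives a zero–one law. *An event that is invariant under time shifts and monotone with respect to (19) has probability 0 for all initial states, or probability 1 for all of them.*

To prove it, note that in every unit of time any prescribed number of arrivals without a service has probability bounded below. So $N_t$ is almost surely unbounded. A configuration with $N\ge L(\sigma)$ dominates $\sigma$, and hence the queue at some time dominates any given $\sigma$. By the strong Markov property, the probability of the event is the same for all initial states. Lévy's zero–one law then shows that it is 0 or 1.

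### B. Case when $\rho_\beta>\rho_c$ and $v_\infty>0$

In this subsection (7) holds, and we write $\rho=\rho_\beta$, $\mu=\mu_\rho$ and $v=v(\rho)>0$.

Here $a>b$ and $a>w$. By (15), the probability that the chain $h_j$ never returns to its present state is bounded below. Hence
$$\sum_j\langle\theta^{h_j}\rangle\le C, \tag{20}$$
uniformly in the starting state.

Generate $\xi$ by comparing independent uniform variables with $u_{h_j}$. Comparing the same variables with $\rho$ gives a sequence with law $\nu_\rho$. By (15) and (20), the expected number of future disagreements, given the past, is uniformly bounded. So *the total number of disagreements has an exponential tail.*

#### 1. An almost stationary weight

Give the EQP configuration $\sigma=(1,\xi_1,\dots,\xi_n)$ the weight $Q(\sigma)=\mu(\xi_1\cdots\xi_n)>0$, and put $Q(\emptyset)=1$. Each length has total weight 1. Let $m=HQ$.

For $n\ge1$, the master equation of the EQP differs from that of Section IV A only in that the bond $(n,n+1)$ is replaced by the server. With $\omega=\xi_1\cdots\xi_{n-1}$, this gives
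$$m(\sigma)=(1-2\xi_n)\big[\beta\mu(\omega1)-\mu(\omega10)+q\mu(\omega01)\big].$$
The bracket would vanish for $\nu_\rho$, because $\beta=c(1-\rho)$. Conditioning on $h_{n-1}$ therefore bounds the sum of $|m|$ over configurations of length $n+1$ by $C\langle\theta^{h_{n-1}}\rangle$. By (20), $m$ is summable.

The net flow of $Q$ from length $\ell\ge1$ to length $\ell+1$ is $\alpha+q-\mu(0)=v$. Hence the positive and negative parts of $m$ satisfy
$$\sum m^--\sum m^+=v>0. \tag{21}$$

Now kill the EQP at rate $\kappa(\sigma)=m^+(\sigma)/Q(\sigma)$. Let $G(\sigma_0,\sigma)$ be the expected time that the killed chain spends at $\sigma$ when started from $\sigma_0$. Since $(H-\kappa)Q=-m^-$ and the Green function gives the minimal nonnegative solution,
$$\sum_{\sigma_0}m^-(\sigma_0)\,G(\sigma_0,\sigma)\le Q(\sigma).$$
Multiplying by $\kappa(\sigma)$ and summing, we get
$$\sum_{\sigma_0} m^-(\sigma_0)\,\mathbb P_{\sigma_0}(\text{killed})\le\sum m^+ .$$
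By (21), there is a state $\sigma_0$ with $m^-(\sigma_0)>0$ from which the chain survives forever with positive probability. For this state,
$$G(\sigma_0,\sigma)\le C\,Q(\sigma). \tag{22}$$

#### 2. Positions of the customers

Call a configuration of length $L$ *$\varepsilon$-bad* if $|\sum_{i\le j}\xi_i-\rho j|>\varepsilon L$ for some $j<L$, or if its number of pairs $10$ differs from $\rho(1-\rho)L$ by more than $\varepsilon L$. By the comparison with $\nu_\rho$, the bad configurations of length $L$ have exponentially small $Q$-weight.

The total jump rate is $O(L+1)$. So by (22) the expected number of jumps out of bad configurations is finite, and the same holds for any finite set of configurations. On survival, therefore, $L_t\to\infty$, and for each $\varepsilon$ the configuration is eventually never bad.

Let $Y=\sum_kz_k$. On survival, $Y=(\rho/2+o(1))L^2$. An arrival raises $Y$ by $L+1$. The other moves change it by $\pm1$, with net drift $-(c\rho(1-\rho)+o(1))L$. Thus the drift of $\sqrt Y$ tends to
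$$\frac{\alpha-c\rho(1-\rho)}{\sqrt{2\rho}}=v\sqrt{\frac\rho2},$$
and its predictable quadratic variation is $O(t)$. The martingale part is then $o(t)$, and $L_t/t\to v$. It follows that
$$z_k(t)=(vt-k/\rho)^++o(t)\quad\text{uniformly in }k. \tag{23}$$

So far, (23) holds with positive probability from $\sigma_0$. But its upper and lower bounds are each shift-invariant and monotone. By the zero–one law, (23) holds almost surely from every initial state.

#### 3. The bulk

The velocity alone does not exclude a mixture of several $\mu_r$ at the tail. To exclude it, we run a stationary tail process $g'$ with law $\mu$, using the clocks of the queue, and put $d_k=g_k-g_k'$.

Let $T$ run through the powers of 2, and set $K=\lfloor\rho vT/3\rfloor$. For large $T$, (23) gives $N_t>2K$ on $[T,2T]$. We claim that, almost surely,
$$\int_T^{2T}\sum_{k\le K}d_k^+\,dt=o(T^2). \tag{24}$$
The martingale errors below are controlled by Chebyshev's inequality and the Borel–Cantelli lemma.

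Let $\Lambda_T$ be the empirical law of $(g,g')$ seen from index $k$, averaged over $k\le K$ and $t\in[T,2T]$. The spatial average of a bounded local function has jumps $O(1/K)$ at rate $O(K)$, so its martingale has variance $O(1)$ over this interval. Hence every limit point $\Lambda$ is a translation-invariant stationary law of two zero-range processes on $\mathbb Z$.

Under $\mu$, the frequency of a pattern among the first $K$ gaps deviates from its $\nu_\rho$ value by more than a fixed amount with exponentially small probability. So the second marginal of $\Lambda$ is $\nu_\rho$.

For the first marginal, (23) shows that the mean gap under $\Lambda_T$ tends to $1/\rho-1$. Next, $\sum_{k\le K}z_k$ has drift
$$\alpha(z_1+1-z_K)-c\,\#\{k\le K:g_k>0\}+O(1),$$
and its martingale has variance $O(T^3)$. By (23), this sum increases by $KvT+o(T^2)$ on $[T,2T]$. Comparing with (4), we find that the frequency of nonzero gaps tends to $1-\rho$.

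By (Z1) and Fatou's lemma, the first marginal is thus $\int\nu_r\,\gamma(dr)$ with
$$\int r\,\gamma(dr)=\rho,\qquad\int\frac{\gamma(dr)}r\le\frac1\rho .$$
Jensen's inequality forces $\gamma=\delta_\rho$.

By (Z2), $g$ and $g'$ are ordered under $\Lambda$. Their spatial averages agree, so $g=g'$ by translation invariance. The mean gap of the queue under $\Lambda_T$ converges to that of the limit, so this gap is uniformly integrable. As $d_k^+\le g_k$, (24) follows.

#### 4. The tail

Call a ring of $F_1$ with $g_1'=0<g_1$ an *exit*, and let
$$\Phi=\sum_{k\le K}\Big(1-\frac kK\Big)d_k^+ .$$
An exit lowers $\Phi$ by $1-1/K$. A ring of $F_k$ with $2\le k\le K$ and $d_k>0$ raises it by at most $1/K$. No other move raises it, since backward moves and arrivals carry discrepancies to smaller weights.

By (24), the number of raising rings in $[T,2T]$ is $o(T^2)$. Also by (24), for any $\varepsilon>0$ we have $\Phi=o(T)$ at some time in $[T,(1+\varepsilon)T]$. There are thus $o(T)$ exits between that time and $2T$, and at most $\varepsilon T+o(T)$ between $T$ and that time. So the number of exits up to time $t$ is $o(t)$. The same is then true of its compensator, which is the time spent in $\{g_1'=0<g_1\}$.

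Let $\Gamma$ be a limit point of the time averages of $\delta_{(g,g')}$. As in Section V A, it is a stationary coupling, and we have just shown that $\Gamma(g_1'=0<g_1)=0$. Its second marginal is $\mu$, by ergodicity. Its first marginal also has velocity $v$, by (23). Hence $\Gamma(g_1=0<g_1')=0$ as well, and property (i) gives $g=g'$. Therefore (18) converges to $\mu$.

### C. The other cases

Suppose first that (7) holds. Take $\tilde\rho\in(\max(\rho_\beta,\rho_c),1)$ with $v(\tilde\rho)>0$. The queue with service rate $c(1-\tilde\rho)<\beta$ dominates ours, and Section V B applies to it. Since $v$ is continuous and increasing on $[\rho_c,1]$, with $v(1)=\alpha>0$, we obtain
$$\limsup_{t\to\infty}L_t/t\le\max(v_\infty,0). \tag{25}$$
This settles the case $v_\infty\le0$, which occurs only under (7).

In all remaining cases, $\mu_\infty=\mu^-$ and $v_\infty=v[\mu^-]>0$. We first show that $L_t\to\infty$.

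Every stationary state of the tail process has velocity at least $v_\infty$. Hence there is a $T$ such that, from every $\xi$, the mean displacement of the tail in time $T$ is at least $v_\infty T/2$. Otherwise, time averages along a sequence of counterexamples would converge to a stationary state that is too slow.

For large $L$, the server affects $\xi_1$ before time $T$ with uniformly small probability. So outside a finite set the increments of $L_{nT}$ have conditional mean at least $v_\infty T/4$, and their variances are bounded. Started from a large length, the queue then has a positive probability of never entering this set at the times $nT$. By irreducibility it is transient, and $L_t\to\infty$.

Every limit point of (18) is therefore stationary. If (7) fails, it equals $\nu_{\rho_\alpha}$ by Theorem A. If (7) holds, its velocity is at most $v[\mu^-]$ by (25), and $\mu^-$ is the only such stationary state. In both cases (18) converges to $\mu_\infty$, and $L_t/t\to v_\infty$. This proves Theorem B.

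## VI. PHASE DIAGRAM

### A. Growth velocity

Formula (8) has three branches.

| phase | region | $\mu_\infty$ | $v_\infty$ |
|---|---|---|---|
| server | (7) and $\rho_\beta>\rho_c$ | $\mu_{\rho_\beta}$ | $\dfrac{\alpha c}{c-\beta}-\beta$ |
| bulk | (7) and $\rho_\beta\le\rho_*<\rho_\alpha$ | $\mu_{\rho_*}$ | $2\sqrt{\alpha c}-c$ |
| tail | otherwise | $\nu_{\rho_\alpha}$ | $\alpha+\rho_\alpha-c$ |

The function $v_\infty$ is continuous and strictly increasing in $\alpha$. For $q\ge1$ it is always positive. For $q<1$ it has a single zero, which in the three branches is given by the three expressions (1). So $v_\infty>0$ is the region above the critical line. At $q=0$ the table reduces to Eq. (39) of [4].

The inequality $\rho_*<\rho_\alpha$ is equivalent to $\rho_*<(1-2q)/c$. The divergent part of the bulk phase is therefore
$$q<\frac13,\qquad\frac{1-q}4<\alpha<\frac{(1-2q)^2}{1-q},\qquad\beta\ge c-\sqrt{\alpha c}.$$
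The value $q=1/3$, at which the critical line of [1] changes form, is the point where this interval of $\alpha$ closes.

If $\alpha\ge(1-q)^2$ or $q\ge1$, neither the velocity nor the state at the tail depends on $\beta$, however slow the server is.

### B. Average density

For $v_\infty>0$, let $r$ be the far density of $\mu_\infty$. The mean excess of customers on the $j$ sites in front of the tail is
$$\Delta_j=\sum_{i\le j}\big(\langle\xi_i\rangle-r\big).$$
It vanishes in the tail phase, and by (20) it is bounded in the server phase. In the bulk phase,
$$\Delta_j\sim2\sqrt{\frac{\rho_*(1-\rho_*)\,j}{\pi}}\qquad(j\to\infty). \tag{26}$$
This is the amplitude found next to a second-class particle in [10, 11].

To prove (26), note that here $a=b=\rho_*(1-\rho_*)$. The mean step of $h$ from $n$ is $2(u_n-\rho_*)+wq^n$, and by (15) the expected number of visits to $n$ is $O(n+1)$. Hence $\Delta_j=\langle h_j\rangle/2+O(1)$.

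The mean step is asymptotic to $2a/n$, and the mean square step tends to $2a$. For such a birth-and-death chain, Lamperti's theorem [18] states that $h_j/\sqrt{2aj}$ converges in law to the norm of a standard Gaussian vector in three dimensions. The mean of this norm is $2\sqrt{2/\pi}$. Since $\langle h_j^2\rangle=O(j)$, the means converge, which gives (26).

## VII. CONCLUSION

A diverging EQP in continuous time has an exact stationary state in the frame of its last customer. We classified the stationary states in this frame and proved which one is selected, for every rate of backward hopping. The selected state is the slowest one, unless the server imposes a density above $\rho_c$. This determines the growth velocity, and the critical line reappears as its zero.

The convergence proved here is that of frequencies. We have not proved convergence in law at a fixed large time, and we have derived the macroscopic profile (23) only in the server phase.

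## APPENDIX: EXAMPLE

Let $v_\infty>0$, and put $x=\alpha-v_\infty$ and $e=q+x$. In all three phases, the relations (9) give
$$\begin{gathered}\mu_\infty(0)=e,\qquad\mu_\infty(00)=e^2,\qquad\mu_\infty(01)=e(1-e),\\ \mu_\infty(10)=(qe+x)(1-e)+\alpha e.\end{gathered}$$

For $q=0$, $\alpha=4/9$ and $\beta\ge1/3$, the queue is in the bulk phase and $v_\infty=1/3$. Newcomers find $00$, $01$, $10$ and $11$ in front of the last customer with frequencies $1/81$, $8/81$, $12/81$ and $60/81$.

For $q=\alpha=1/2$ and any $\beta$, the queue is in the tail phase. Under $\mu_\infty$ the sites are independent, and both their density and $v_\infty$ equal $(\sqrt5-1)/2$.
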